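\documentclass{article}
\usepackage{geometry,amsmath,amssymb,bm,booktabs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\h}{^{\mathrm H}}
\newcommand{\A}{\bm A}

\title{Convergence of Generalized Memory Approximate Message Passing:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes-optimal generalized memory approximate message passing (BO-GMAMP) replaces the matrix inverse of generalized vector AMP (GVAMP) by one step of a linear recursion. Tian, Liu and Chen state that the two algorithms reach the same fixed point, so that BO-GMAMP attains the replica minimum mean square error (MMSE) when this point is unique. However, their argument uses covariance recursions and matrix power series, and it presupposes that all iterates and parameters converge. We prove the theorem by squeezing two variances. The Bessel and Cauchy--Schwarz inequalities show that memory cannot beat GVAMP, and a scalar contraction shows that BO-GMAMP catches up. Convergence of the iterates becomes a conclusion, and the limit is identified even when there are several fixed points. Only a weakened form of the original supposition on the parameters is kept. We show that it cannot be dropped altogether, and verify it for the optimized parameters in noisy models with a continuous spectrum.

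Part I contains the statements and Part II the proofs.
\end{abstract}

\subsection*{Notations}
Vectors and matrices are bold. Scalar random variables are elements of $L^2$, with $\|R\|^2=\E|R|^2$. Gaussian families are centered and jointly circular; the real case is identical, with orthogonal matrices in place of unitary ones. Pairs $v=(v^x,v^z)$ are compared entrywise. A combination is \emph{affine} if its weights sum to one. A family $\{R_i\}$ has \emph{floor} $a$ if all its affine combinations have squared norm at least $a$. Equivalently, $\|\sum_i c_iR_i\|^2\ge a|\sum_i c_i|^2$ for all scalars $c_i$.

\part{Main text}

\section{Introduction}
In a generalized linear model (GLM), a signal $\bm x$ must be recovered from entrywise observations of $\A\bm x$. For unitarily invariant $\A$, the standard tools are orthogonal/vector AMP \cite{MP,RSF} and its extension GVAMP \cite{SRF}, which require a matrix inverse. Memory AMP \cite{LHK} removed the inverse for linear observations. Tian, Liu and Chen \cite{TLC} did the same for the GLM. Their main result \cite[Theorem 3]{TLC} is that their algorithm, BO-GMAMP, converges to the fixed point of GVAMP.

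The argument in \cite{TLC} follows \cite{LHK}. It imports asymptotic Gaussianity, derives recursions for four growing covariance matrices, and notes that damping decreases the variances. It then supposes that all vectors and parameters converge, and matches two matrix power series. For linear observations, later work interpreted full-length damping as a sufficient statistic and deduced convergence of state evolution \cite{Tak22,SS}. The memory recursion was studied as a warm-started linear solver in \cite{SD}.

In this paper, we compare variances instead of solving for a limit. No off-diagonal covariance is evaluated, and every damping length $L\ge2$ is covered. The Gaussian limit is proved directly, so no lemma of \cite{TLC} and no state evolution theorem is quoted. Table~\ref{tab} compares the two arguments.

Several ingredients are borrowed. The optimal memoryless estimators go back to \cite{MP}, monotonicity under damping to \cite{LHK}, and the sufficient statistic to \cite{Tak22}. Our lower bound is in the spirit of the optimality proofs in \cite{MW,DLM}. The Gaussian limit uses the conditioning method of \cite{BM,RSF,Tak20}, with one direction revealed at a time as in \cite{Lu}. What we add is the two-sided comparison and the analysis of the optimized weights.

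\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Argument in \cite{TLC} & This paper\\
\midrule
Gaussian limit & quoted & proved\\
Linear step & covariance recursions, matrix series & Cauchy--Schwarz, one contraction\\
Convergence of iterates & supposed & proved\\
Several fixed points & limit not identified & limit identified\\
\bottomrule
\end{tabular}
\caption{The two arguments.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Problem Model}
We observe
\[
\bm y=Q(\bm z,\bm n),\qquad \bm z=\A\bm x,\qquad \A\in\mathbb C^{M\times N},
\]
where $Q$ acts entrywise and $\A,\bm x,\bm n$ are independent. The entries of $\bm x$ and $\bm n$ are independent and identically distributed (IID) copies of $X$ and $W$, with $\|X\|=1$ and $\|W\|<\infty$.

\subsection{Assumptions}
Let $\A=\bm U\bm\Sigma\bm V\h$ with independent factors and Haar distributed $\bm U,\bm V$. As $N\to\infty$, we assume that $M/N\to\delta\in(0,\infty)$, that $\|\A\|$ stays bounded, and that the eigenvalue distribution of $\A\A\h$ converges almost surely to a fixed law $\mu$ with mean $w_0>0$. Let $\lambda_{\min},\lambda_{\max}$ be the ends of its support and $\lambda^\dagger$ their midpoint. The corresponding law $\nu$ for $\A\h\A$ satisfies $\lambda\,d\nu=\delta\lambda\,d\mu$.

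The non-linear estimators (NLEs) come from two scalar channels. In both, $G$ is Gaussian with variance $\tau$.
\begin{itemize}
\item For $0<\tau\le\infty$, let $\bar X=X+G$ with $G$ independent of $X$. The posterior mean $\hat\phi_\tau=\E[X|\bar X]$ has MSE $m_x(\tau)$.
\item For $0<\tau\le w_0$, let $Z=\bar Z-G$, where $\bar Z$ is Gaussian with variance $w_0-\tau$ and $\bar Z,G,W$ are independent. The posterior mean $\hat\psi_\tau=\E[Z|\bar Z,Q(Z,W)]$ has MSE $m_z(\tau)$.
\end{itemize}
Put
\begin{align*}
\Phi(\tau)&=\big(1/m_x(\tau)-1/\tau\big)^{-1},&\phi_\tau&=\Phi(\tau)\big(\hat\phi_\tau/m_x(\tau)-\bar X/\tau\big),\\
\Psi(\tau)&=\big(1/m_z(\tau)-1/\tau\big)^{-1},&\psi_\tau&=\Psi(\tau)\big(\hat\psi_\tau/m_z(\tau)-\bar Z/\tau\big),
\end{align*}
with $\phi_\infty=\E X$, and write $\Omega(\bar v)=(\Phi(\bar v^x),\Psi(\bar v^z))$.

As in \cite{TLC}, the NLEs are taken to be well defined and Lipschitz. Precisely, $0<m_x(\tau),m_z(\tau)<\tau$, and $\phi_\tau$ and $(\bar z,z,w)\mapsto\psi_\tau(\bar z,Q(z,w))$ are Lipschitz. Almost sure continuity with linear growth is also enough, which admits quantizers.

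We use the standard fact that the MMSE of a square-integrable input to a Gaussian channel is continuous in the signal-to-noise ratio (see, e.g., \cite{GWSV}). Applied to $X$, and to $Z$ given $Q(Z,W)$, it shows that $\Omega$ is continuous.

\subsection{Overview of GVAMP}
For $v>0$, put $\rho=v^z/v^x$, $\epsilon=\E_\mu[\lambda/(\rho+\lambda)]$ and
\[
\Gamma(v)=\Big(v^x\big(\tfrac1{\delta\epsilon}-1\big),\ v^z\tfrac{\epsilon}{1-\epsilon}\Big),\qquad \Gamma(0)=0.
\]
The variances of GVAMP are
\begin{equation}\label{gse}
\bar u_1=(\infty,w_0),\qquad u_t=\Omega(\bar u_t),\qquad \bar u_{t+1}=\Gamma(u_t).
\end{equation}
From $\bar{\bm x}_1=\bm 0$ and $\bar{\bm z}_1=\bm 0$, it computes $\bm x_t=\phi_{\bar u_t^x}(\bar{\bm x}_t)$, $\bm z_t=\psi_{\bar u_t^z}(\bar{\bm z}_t,\bm y)$ and
\[
\bm r_t=\A\h(\rho\bm I+\A\A\h)^{-1}(\bm z_t-\A\bm x_t),\quad
\bar{\bm x}_{t+1}=\bm x_t+\frac{\bm r_t}{\delta\epsilon},\quad
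\bar{\bm z}_{t+1}=\frac{\A(\bm x_t+\bm r_t)-\epsilon\bm z_t}{1-\epsilon},
\]
with $\rho,\epsilon$ evaluated at $u_t$. We shall see that $(u_t,\bar u_t)$ decreases to a limit $(u_*,\bar u_*)$.

The equations $u=\Omega(\bar u)$, $\bar u=\Gamma(u)$ are the replica-symmetric equations of the GLM \cite{Kab,TK}; see also \cite[Theorem 4.6]{ZJVM}. When their solution is unique, the \emph{replica MMSE} is $m_x(\bar u^x)$. As in \cite{TLC}, Bayes optimality refers to this predicted value.

\section{Bayes-optimal Generalized Memory AMP}

\subsection{The Algorithm}
Let $v_t$ and $\bar v_t$ be the limiting per-entry MSEs of $(\bm x_t,\bm z_t)$ and $(\bar{\bm x}_t,\bar{\bm z}_t)$, with the convention $\bar v_1=(\infty,w_0)$. They exist by Lemma~\ref{se} below.

\begin{framed}
\noindent\emph{BO-GMAMP \cite{TLC}.} Fix $L\ge2$ and real weights $\xi_t$. The vectors $\bar{\bm x}_1,\bar{\bm z}_1,\hat{\bm z}_0$ are zero.

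\smallskip\noindent\emph{NLE:} $\bm x_t$ is an affine combination of $\phi_{\bar v^x_t}(\bar{\bm x}_t)$ and the last $\min\{L,t\}-1$ iterates $\bm x_i$ with least limiting MSE. In the same way, $\bm z_t$ is formed from $\psi_{\bar v_t^z}(\bar{\bm z}_t,\bm y)$ and earlier $\bm z_i$.

\smallskip\noindent\emph{Memory linear estimator (MLE):} With $\rho_t=v^z_t/v^x_t$, $\theta_t=(\lambda^\dagger+\rho_t)^{-1}$ and $\kappa_t=\xi_t/\theta_t$,
\begin{align*}
\hat{\bm z}_t&=\theta_t(\lambda^\dagger\bm I-\A\A\h)\hat{\bm z}_{t-1}+\xi_t(\bm z_t-\A\bm x_t),\\
\bar{\bm x}_{t+1}&=p_t^{-1}\big(\delta^{-1}\A\h\hat{\bm z}_t+\textstyle\sum_{i=1}^tp_{t,i}\bm x_i\big),\\
\bar{\bm z}_{t+1}&=c_t\big(\A(\A\h\hat{\bm z}_t+\kappa_t\bm x_t)-\textstyle\sum_{i=1}^tp_{t,i}\bm z_i\big).
\end{align*}
Here $q_{t,i}(\lambda)=\xi_i\prod_{j=i+1}^t[\theta_j(\lambda^\dagger-\lambda)]$, $p_{t,i}=\E_\mu[\lambda q_{t,i}]$ and $p_t=\sum_ip_{t,i}\ne0$. The scale $c_t$ minimizes $\bar v^z_{t+1}$. The output is $\hat\phi_{\bar v_t^x}(\bar{\bm x}_t)$.
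\end{framed}

We specify the damping and $c_t$ by the minimizations that define them in \cite{TLC}, rather than by the closed forms printed there. The printed damping need not be a minimizer when the covariance matrix is singular. The printed $c_t$ and $\bar v^z_{t+1}$ omit the correlation between $\bm z$ and $\A(\bm x_i-\bm x)$, which is already present for $\bm x_1=\bm 0$.

\subsection{Orthogonal MLE}
Write $\bm f_i=\bm x_i-\bm x$, $\bm s_i=\bm z_i-\bm z$, $\bar{\bm f}_i=\bar{\bm x}_i-\bm x$ and $\bar{\bm s}_i=\bar{\bm z}_i-\bm z$. Add $\bm f_0=-\bm x$, the error of the zero estimate. Capital letters denote the scalar counterparts of these errors, so $F_0=-X$.

\begin{definition}[Filters]
Let $k_i,g_i$, $0\le i\le t$, be continuous functions of $\lambda\ge0$, with $g_0=0$. They form an $x$-filter if $\sum_i(k_i+\lambda g_i)=1$ and $\E_\nu k_i=0$ for all $i$. Its error vector and its cost are
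\[
\textstyle\sum_i\big[k_i(\A\h\A)\bm f_i+g_i(\A\h\A)\A\h\bm s_i\big],\qquad
J_x=\E_\nu\big[\|\sum_ik_iF_i\|^2+\lambda\|\sum_ig_iS_i\|^2\big].
\]
They form a $z$-filter if $\sum_i(k_i+g_i)=1$ and $\E_\mu g_i=0$ for all $i$. Its error vector and its cost are
\[
\textstyle\sum_i\big[k_i(\A\A\h)\A\bm f_i+g_i(\A\A\h)\bm s_i\big],\qquad
J_z=\E_\mu\big[\lambda\|\sum_ik_iF_i\|^2+\|\sum_ig_iS_i\|^2\big].
\]
\end{definition}

Both classes are closed under affine combinations. The vector $\bar{\bm s}_1=\A\bm f_0$ comes from the $z$-filter $k_0=1$. Since $\hat{\bm z}_t=\sum_iq_{t,i}(\A\A\h)(\bm s_i-\A\bm f_i)$, the later errors come from the following filters, where $1\le i\le t$:
\begin{align}
\bar{\bm f}_{t+1}:\quad&g_i=q_{t,i}/(\delta p_t),\quad k_i=\E_\nu[\lambda g_i]-\lambda g_i,\quad k_0=0;\label{xf}\\
\bar{\bm s}_{t+1}:\quad&g_i=c_t(\lambda q_{t,i}-p_{t,i}),\quad k_i=c_t(\kappa_t1_{i=t}-\lambda q_{t,i}),\quad k_0=1-c_t(\kappa_t-p_t).\label{zf}
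\end{align}
The filters of GVAMP use only the index $t$, and are determined by
\begin{equation}\label{gf}
g_t=\frac1{\delta\epsilon(\rho+\lambda)}\quad(x\text{-filter}),\qquad
k_t=\frac{\rho}{(1-\epsilon)(\rho+\lambda)}\quad(z\text{-filter}).
\end{equation}

\begin{lemma}\label{le}
If $\{F_i\}_{i=0}^t$ and $\{S_i\}_{i=1}^t$ have floors $v=(v^x,v^z)>0$, then all filters satisfy $(J_x,J_z)\ge\Gamma(v)$. The filters \eqref{gf} cost exactly $\Gamma(v)$ when $(\|F_t\|^2,\|S_t\|^2)=v$. Moreover, $\Gamma$ is nondecreasing and $\Gamma^z(v)\le w_0v^x$.
\end{lemma}

\subsection{Orthogonal NLE}
\begin{lemma}\label{nle}
Let $\bar F_2,\dots,\bar F_t$ be a Gaussian family independent of $X$. Let $\bar S_1=-Z,\bar S_2,\dots,\bar S_t$ be a Gaussian family independent of $W$, with $Z+\bar S_i\perp\bar S_i$. Denote their variances by $\bar v_i>0$, where $\bar v_1=(\infty,w_0)$. Let $F_i^\circ,S_i^\circ$ be the errors of $\phi_{\bar v_i^x},\psi_{\bar v^z_i}$ at the inputs $X+\bar F_i$, $Z+\bar S_i$, with $F_1^\circ=\E X-X$ and $F_0^\circ=F_0$.
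\begin{enumerate}
\item[(a)] $F_i^\circ\perp\bar F_j$ and $S_i^\circ\perp\bar S_j$ for all $i,j$. For $i\ge1$, $(\|F_i^\circ\|^2,\|S_i^\circ\|^2)=\Omega(\bar v_i)$.
\item[(b)] If $\{\bar F_i\},\{\bar S_i\}$ have floors $\bar u>0$, then $\{F_i^\circ\},\{S_i^\circ\}$ have floors $\Omega(\bar u)$. In particular, $\Omega$ is nondecreasing.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Section~\ref{s1}.

\subsection{State Evolution}
\begin{lemma}\label{se}
Fix $t$. There are scalar variables as in Lemma~\ref{nle} such that the joint empirical laws of $(\bm x,\{\bar{\bm f}_i\}_{i=2}^t,\{\bm f_i\}_{i=1}^t)$ and of $(\bm n,\{\bar{\bm s}_i,\bm s_i\}_{i=1}^t)$ converge in probability, with their second moments, to the laws of their scalar counterparts. Here $F_i,S_i$ arise from the $F_j^\circ,S_j^\circ$ by damping. The error vector of every filter has limiting MSE equal to its cost.
\end{lemma}
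The proof is in Section~\ref{s2}.

\subsection{Convergence and Bayes Optimality}
The proof in \cite[Part II, Section 4.2]{TLC} supposes that the four vector iterates, $\xi_t$ and $\theta_t$ all converge. Its limit formulas require $\xi_*\ne0$ and $0<\rho_*<\infty$. Of these suppositions we keep only the following weaker condition:
\begin{equation}\tag{C}\label{C}
\xi_{t-1}/\xi_t\to1;\qquad\text{if }u_*^z=0,\text{ then also }\rho_t\to\rho_*\in(0,\infty).
\end{equation}

\begin{theorem}\label{main}
Under \eqref{C}, BO-GMAMP and GVAMP have the same limit, whether or not the fixed point is unique.
\begin{enumerate}
\item[(i)] $v_t\to u_*$ and $\bar v_t\to\bar u_*$.
\item[(ii)] If $\bm x_t^{\rm G}$ is the GVAMP iterate on the same data, then
\[
\lim_{t,t'\to\infty}\ \lim_{N\to\infty}\tfrac1N\|\bm x_t-\bm x_{t'}^{\rm G}\|^2=0,
\]
with the inner limit in probability. The same holds for $\bm z_t$, $\bar{\bm x}_t$ and $\bar{\bm z}_t$.
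\item[(iii)] The limiting MSE of the output tends to $m_x(\bar u_*^x)$. If the fixed point is unique, this is the replica MMSE.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{s3}.

\section{Parameter Optimization}
If $u_*^z>0$, constant nonzero weights satisfy \eqref{C} for every spectrum. For speed, \cite{TLC} takes $\xi_1=1$ and lets each later $\xi_t$ minimize $\bar v^x_{t+1}$, without proving that these weights converge. The value $\xi_t=\infty$ is allowed there. It erases the memory: $\hat{\bm z}_t=\bm z_t-\A\bm x_t$ and $\kappa_t=1/\theta_t$. Finitely many such steps do not affect the proof of Theorem~\ref{main}.

\begin{proposition}\label{greedy}
If $u_*^z>0$ and $\mu$ has no atom in $(0,\infty)$, then the optimized weights satisfy \eqref{C}.
\end{proposition}
This covers IID Gaussian matrices and the geometric spectra simulated in \cite{TLC}. It is an addition to Theorem~\ref{main}, proved separately in Section~\ref{s4}. For spectra with atoms we do not verify \eqref{C} for the optimized weights, and without \eqref{C} the theorem can fail.

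\smallskip
\underline{\emph{Example:}} Let $\A\h\A=\bm I$ and $\delta>1$, so that $\lambda^\dagger=1/2$. Let $u_*^z>0$ and $u_*^x<1$, as for a Bernoulli--Gaussian signal in Gaussian noise. By induction, $\bar v^x_{t+1}$ is the squared norm of an affine combination of $S_{t-1}$ and $S_t$. Damping makes $S_t$ optimal, and the rule of \cite{TLC} returns $\xi_t=\infty$. Hence
\[
\bar{\bm z}_{t+1}\propto(\A\A\h-\delta^{-1}\bm I)\bm z_t+(\rho_t-\tfrac12)\A\bm x_t,
\]
whereas GVAMP has $\rho$ in place of $\rho_t-\frac12$. If (ii) held, the components orthogonal to the range of $\A$ would force the two scales to agree in the limit. The outputs would then differ by a nonzero multiple of $\A\bm x_t$, which does not vanish because $u_*^x<1$.

\part{Supplementary information}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of the Local Bounds}\label{s1}

\subsection{Proof of Lemma~\ref{le}}
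Put $k=\sum_ik_i$ and $g=\sum_ig_i$. An $x$-filter has $\E_\nu[\lambda g]=1$, and a $z$-filter has $\E_\mu k=1$. The floors, followed by the Cauchy--Schwarz inequality, give
\begin{align*}
J_x&\ge\E_\nu\big[v^x|1-\lambda g|^2+v^z\lambda|g|^2\big]=v^x\E_\nu\big[\lambda(\rho+\lambda)|g|^2\big]-v^x\ge\frac{v^x}{\delta\epsilon}-v^x,\\
J_z&\ge\E_\mu\big[v^x\lambda|k|^2+v^z|1-k|^2\big]=v^x\E_\mu\big[(\rho+\lambda)|k|^2\big]-v^z\ge\frac{v^z}{1-\epsilon}-v^z.
\end{align*}
For \eqref{gf} with input variances $v$, every step is an equality. Thus each entry of $\Gamma$ is a minimum of nondecreasing functions of $v$. The choice $k=1$ gives $\Gamma^z(v)\le w_0v^x$. \hfill$\square$

\subsection{Proof of Lemma~\ref{nle}}
(a) In either scalar channel, let $P$ be the error of the posterior mean and $m=\|P\|^2$. Since $P$ is orthogonal to all square-integrable functions of the observations,
\begin{equation}\label{post}
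\langle P,R\rangle=m\quad\text{whenever $R$ is the error of an estimator.}
\end{equation}
This applies to the input error $G$. The NLE error is $(1/m-1/\tau)^{-1}(P/m-G/\tau)$. It is therefore orthogonal to $G$ and has squared norm $(1/m-1/\tau)^{-1}$. On the $z$ side it is also orthogonal to $\bar Z$, because $P$ and $G$ are.

On the $x$ side, any member of the Gaussian family is a multiple of $G$ plus a centered variable independent of $(X,G)$. On the $z$ side, it is a combination of $G,\bar Z$ plus a centered variable independent of $(G,\bar Z,W)$. In both cases it is orthogonal to the NLE error. The errors $F_0^\circ,F_1^\circ$ depend only on $X$, so they are orthogonal to the family too. Note that the argument also applies to any enlargement of the Gaussian family that stays independent of $X$, respectively $W$.

(b) If the $x$ family is empty and the floor is $\infty$, the claim is $\|c-X\|^2\ge\operatorname{Var}X$ for constants $c$. Otherwise let $\{G_i\}$ be either family and $\tau<\infty$ its floor. Its affine combination $G'$ of least norm satisfies $\langle G',G_i\rangle=\|G'\|^2=:\tau'\ge\tau$. Let $G$ be $(\tau/\tau')G'$ plus a fresh Gaussian variable of variance $\tau-\tau^2/\tau'$. (For an empty family, take $G$ fresh with variance $\tau$.) Then $\langle G,G_i\rangle=\|G\|^2=\tau$, so $G$ is independent of the differences $G_i-G$.

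On the $x$ side, observe $X+G$ and the differences, which are independent of $(X,G)$. On the $z$ side, observe $Q(Z,W)$ and the differences, which are independent of $(G,W)$ and include $-(Z+G)$. In both cases the posterior mean is that of the scalar channel with variance $\tau$, and the observations determine all NLE inputs.

Hence any affine combination $R$ of the NLE errors satisfies \eqref{post}. So does $G$, and $R\perp G$ by the proof of (a). Bessel's inequality for $P$ gives
\[
m\ge\frac{m^2}{\|R\|^2}+\frac{m^2}{\tau},
\]
which is the claimed floor. Monotonicity follows by applying it to a single NLE with input variance $\tau'\ge\tau$. \hfill$\square$

\section{Proof of State Evolution}\label{s2}
Condition on $\bm\Sigma$. Inner products of vectors are divided by the dimension, and $\bm a\simeq\bm a'$ means $\|\bm a-\bm a'\|^2/N\to0$ in probability. Bounded matrices and Lipschitz NLEs preserve $\simeq$. For almost surely continuous NLEs of linear growth, the same follows at the inputs below from continuous mapping and uniform integrability.

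We generate independent standard Gaussian vectors one at a time, and replace each vector of the algorithm by an equivalent \emph{model}. A model is either a fixed entrywise function of $\bm x$ (or $\bm n$) and these Gaussian vectors, or a sum of Gaussian vectors multiplied by fixed functions of $\bm\Sigma$. Its empirical moments up to order two obey the law of large numbers. So only multiplication by $\bm O\in\{\bm U,\bm U\h,\bm V,\bm V\h\}$ needs an argument. Call the model to be multiplied a \emph{query} to $\bm O$, and the product its \emph{answer}.

\subsection{Multiplication by a Haar Matrix}
\emph{Claim.} Suppose that, for each $\bm O$, every query to $\bm O$ is asymptotically orthogonal to the earlier answers of $\bm O\h$. Then the answers of $\bm O$ have models with IID Gaussian rows, and with the same limiting Gram matrix as the queries. The four families of models are independent of each other and of $(\bm x,\bm n)$.

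\smallskip
To prove this, write a new query as $\bm a=\sum_j\alpha_j\bm a_j+\bm e$. Here the $\bm a_j$ are the earlier queries to $\bm O$, and the constants $\alpha_j$ make $\bm e$ asymptotically orthogonal to them. Let $\sigma^2$ be the limiting mean square of $\bm e$. It suffices to show that $\bm O\bm e\simeq\sigma\bm\omega$ for a fresh standard Gaussian vector $\bm\omega$. If $\sigma=0$, this is clear and we reveal nothing about $\bm O$. If $\sigma>0$, we reveal $\bm O\bm e$.

Before this step, $\bm O$ is known only on a subspace $\mathcal S$ of bounded dimension. It is spanned by the earlier residuals $\bm e_j$ with $\sigma_j>0$ and the revealed images $\bm O\h\bm e'_j$. By the hypothesis and the identity $\langle\bm a,\bm O\h\bm a'\rangle=\langle\bm O\bm a,\bm a'\rangle$, these vectors and $\bm e$ are asymptotically pairwise orthogonal. Their limiting mean squares are positive. Hence the projection of $\bm e$ on $\mathcal S$ is $\simeq\bm0$.

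By Haar invariance, given the past, $\bm O$ maps the rest of $\bm e$ to a uniformly distributed vector of the same length in $(\bm O\mathcal S)^\perp$. Using fresh randomness, write this vector as the rescaled projection of a standard Gaussian vector $\bm\omega$ independent of the past. This reveals nothing more about $\bm U,\bm V$. The codimension is bounded, so $\bm O\bm e\simeq\sigma\bm\omega$. The claim follows.

\subsection{Proof of Lemma~\ref{se}}
We check the hypothesis of the claim by induction, in the order $\bm f_0,\bar{\bm s}_1,\bm f_1,\bm s_1,\bar{\bm f}_2,\bar{\bm s}_2,\dots$ The queries to $\bm V\h$ and $\bm U\h$ are the models of $\bm f_i$ and $\bm s_i$. Lemma~\ref{nle}(a) makes them orthogonal to the answers $\bar{\bm f}_j$ and $\bar{\bm s}_j$ of $\bm V$ and $\bm U$.

The error vectors of an $x$-filter and a $z$-filter are $\bm V\bm a$ and $\bm U\bm a'$, where
\begin{align*}
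\bm a&=\textstyle\sum_i\big[k_i(\bm\Sigma\h\bm\Sigma)\bm V\h\bm f_i+g_i(\bm\Sigma\h\bm\Sigma)\bm\Sigma\h\bm U\h\bm s_i\big],\\
\bm a'&=\textstyle\sum_i\big[k_i(\bm\Sigma\bm\Sigma\h)\bm\Sigma\bm V\h\bm f_i+g_i(\bm\Sigma\bm\Sigma\h)\bm U\h\bm s_i\big].
\end{align*}
By induction, $\{\bm V\h\bm f_i\}$ and $\{\bm U\h\bm s_i\}$ have independent Gaussian models. So $\bm a,\bm a'$ have limiting mean squares $J_x,J_z$, and
\[
\langle\bm V\h\bm f_j,\bm a\rangle\to\textstyle\sum_i\E_\nu[k_i]\langle F_j,F_i\rangle=0,\qquad
\langle\bm U\h\bm s_j,\bm a'\rangle\to\sum_i\E_\mu[g_i]\langle S_j,S_i\rangle=0.
\]
The claim now supplies the Gaussian variables $\bar F_{t+1},\bar S_{t+1}$. Since $c_t$ minimizes $J_z$, no rescaling improves the estimate $Z+\bar S_{t+1}$, which is therefore orthogonal to $\bar S_{t+1}$. By Lemmas~\ref{le} and~\ref{nle}, positive floors pass from each stage to the next. Thus all variances are positive and the induction continues. \hfill$\square$

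\smallskip
If $X$ and $W$ have finite fourth moments, the laws of large numbers used here have summable error probabilities, and the limits hold almost surely.

\section{Proof of Convergence and Bayes Optimality}\label{s3}
Since $u_1^x\le1$, Lemma~\ref{le} gives $\bar u_2\le\bar u_1$. As $\Omega$ and $\Gamma$ are nondecreasing, the sequence \eqref{gse} decreases to a limit $(u_*,\bar u_*)$. Also $\Gamma^x(v)\ge v^z/\E_\nu\lambda$, by Cauchy--Schwarz for the term $v^z\E_\nu[\lambda|g|^2]$. So if $u_*^z>0$, all four limits are positive, and by continuity they form a fixed point.

\subsection{Convergence}
\emph{Step 1: memory cannot beat GVAMP.} The NLE input errors at time $1$ have floors $\bar u_1$. Suppose those up to time $t$ have floors $\bar u_t$. Damping forms affine combinations, so Lemma~\ref{nle} gives $\{F_i\}_{i\le t},\{S_i\}_{i\le t}$ the floors $u_t$. Every affine combination of the input errors up to time $t+1$ comes from a filter. By Lemmas~\ref{se} and~\ref{le}, these errors have floors $\Gamma(u_t)=\bar u_{t+1}$. In particular,
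\begin{equation}\label{lower}
v_t\ge u_t,\qquad\bar v_t\ge\bar u_t\qquad\text{for all }t.
\end{equation}

\emph{Step 2: the increments vanish.} $F_t$ is the point of least norm in an affine set containing $F_t^\circ$ and $F_{t-1}$, and likewise for $S_t$. Hence
\begin{equation}\label{damp}
v_t\le\Omega(\bar v_t),\qquad\big(\|F_t-F_{t-1}\|^2,\|S_t-S_{t-1}\|^2\big)=v_{t-1}-v_t.
\end{equation}
So $v_t$ decreases to some $v_*\ge u_*$, and the increments tend to zero. Moreover $\rho_t\to\rho_*\in(0,\infty)$, by \eqref{lower} if $u_*^z>0$ and by \eqref{C} otherwise. Let $\theta_*,\epsilon_*$ be the corresponding values of $\theta,\epsilon$.

\subsection{Identification of the Limit}
\emph{Step 3: the MLE tracks the matrix inverse.} Let $R_t$ stand for $F_t$, for $S_t$, or for the constant $1$. Then $D_t(\lambda)=\kappa_t^{-1}\sum_iq_{t,i}(\lambda)R_i$ satisfies, for large $t$,
\[
D_t=\frac{\kappa_{t-1}}{\kappa_t}\,\theta_t(\lambda^\dagger-\lambda)D_{t-1}+\theta_tR_t.
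\]
By \eqref{C}, the multiplier tends to $1-\theta_*(\rho_*+\lambda)$ uniformly on $[\lambda_{\min},\lambda_{\max}]$. The modulus of this limit is at most
\[
\gamma=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}+2\rho_*}<1.
\]
By Step 2, $R_t/(\rho_*+\lambda)$ obeys the same recursion up to $o(1)$. So $\Delta_t=\sup_\lambda\|D_t-R_t/(\rho_*+\lambda)\|$ satisfies $\Delta_t\le(\gamma+o(1))\Delta_{t-1}+o(1)$, and $\Delta_t\to0$.

The case $R_t=1$ gives $p_t/\kappa_t\to\epsilon_*$. Insert the other two cases into the costs of \eqref{xf} and \eqref{zf}, using the trial scale $1/(\kappa_t-p_t)$, for which $k_0=0$. Up to $o(1)$, we obtain the costs of the filters \eqref{gf} at $\rho_*$, and these tend to $\Gamma(v_*)$. The optimal $c_t$ does at least as well. Therefore
\begin{equation}\label{upper}
\limsup_{t\to\infty}\bar v_t\le\Gamma(v_*).
\end{equation}

\emph{Step 4: the squeeze.} We have $v_*\le v_1=u_1$. Suppose $v_*\le u_j$. Then \eqref{upper} gives $\limsup_t\bar v_t\le\Gamma(u_j)=\bar u_{j+1}$. Since $\Omega$ is continuous and nondecreasing, \eqref{damp} gives $v_*\le\Omega(\bar u_{j+1})=u_{j+1}$. Letting $j\to\infty$ and comparing with \eqref{lower} proves (i).

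The output has limiting MSE $m_x(\bar v_t^x)$, which proves (iii). In the boundary case $u_*^z=0$, we get $v_*=0$ and $\bar u_*=0$, so the MSE tends to its least possible value $m_x(0)=0$.

For (ii), run both algorithms on the same data and pool their errors. Lemma~\ref{se} and Step 1 use only filters, affine combinations of NLE outputs, and optimality of the $z$ scale. The scale of GVAMP is optimal at each step, because its filter attains the bound $\bar u_{t+1}$. So both results hold for the pooled families. In particular $\|(F_t+F_{t'}^{\rm G})/2\|^2\ge u_*^x$, and the parallelogram law gives
\[
\|F_t-F^{\rm G}_{t'}\|^2\le2v_t^x+2u_{t'}^x-4u_*^x\to0.
\]
The other three errors are treated identically. This proves Theorem~\ref{main}. \hfill$\square$

\section{Proof of Proposition~\ref{greedy}}\label{s4}
This section is not used for Theorem~\ref{main}. Since $u_*^z>0$, Steps 1 and 2 hold without \eqref{C}. Put
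\[
\beta=\frac{\lambda^\dagger-\lambda}{\lambda_{\max}-\lambda^\dagger},\qquad d\pi=\lambda\,d\nu.
\]
The measure $\pi$ has no atoms, lives on $|\beta|\le1$, and has $\beta=-1$ in its support. Let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$, also for $L^2$-valued functions.

Write the filter \eqref{xf} as $g_{t-j}=a_{t,j}\beta^j$ and put $h_t=\sum_ja_{t,j}\beta^j$. Then $\int h_t\,d\pi=1$ and $a_{t,j}=\alpha_ta_{t-1,j-1}$ for $j\ge1$, so that
\[
h_t=\alpha_t\beta h_{t-1}+a_{t,0},\qquad\alpha_t=\theta_t(\lambda_{\max}-\lambda^\dagger)\frac{p_{t-1}}{p_t},\qquad a_{t,0}=\frac{\xi_t}{\delta p_t}.
\]
The choice $\xi_t=\infty$ means $\alpha_t=0$. Comparison with it shows that $\bar v_{t+1}^x$ is bounded. The floor of $\{S_i\}$ then gives $\|h_t\|_\pi\le C$.

Let $h_*=a_*/(1-\gamma\beta)$, normalized by $\int h_*\,d\pi=1$. It suffices to show $\|h_t-h_*\|_\pi\to0$. Indeed, $\beta h_*$ and $1$ are linearly independent, so then $(\alpha_t,a_{t,0})\to(\gamma,a_*)$. This gives $p_{t-1}/p_t\to1$ and $\xi_{t-1}/\xi_t\to1$.

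\subsection{Contraction When the Lag Is Small}
Put $Y_i=(\sqrt\lambda F_i,S_i)$. For any candidate filter at time $t$, define
\[
R=\sum_ig_iY_i,\qquad P=\int\sum_ig_iF_i\,d\pi,\qquad
\Lambda=\int\Big(\big\|\sum_ig_i(F_i-F_t)\big\|+\big\|\sum_ig_i(S_i-S_t)\big\|\Big)d\pi.
\]
Its cost is $J_x=\|R\|_\pi^2-\|P\|^2$, and we call $\Lambda$ its \emph{lag}. Let $d$ be the distance from $h_*Y_t$ to the real multiples of $R$. A subscript $t$ marks the filter actually chosen.

The function $h_*(\lambda)(v_*^x\lambda+v^z_*)$ is a constant $K>0$, and $\|h_*Y_t\|_\pi^2\to K$. Along any sequence of times with $\Lambda\to0$ and $\|\sum_ig_i\|_\pi$ bounded, we therefore have
\begin{equation}\label{angle}
\langle h_*Y_t,R\rangle_\pi=K+o(1),\quad J_x=\|R\|_\pi^2-v_*^x+o(1),\quad d^2=K-K^2/\|R\|_\pi^2+o(1).
\end{equation}

Suppose $\Lambda_{t-1},\Lambda_t\to0$ along a sequence of times. Let $cR_{t-1}$ be the real multiple nearest to $h_*Y_{t-1}$; by \eqref{angle}, $c$ is bounded. Put $R'=\gamma\beta cR_{t-1}+a_*Y_t$. Then $R'-h_*Y_t=\gamma\beta(cR_{t-1}-h_*Y_t)$ has norm at most $\gamma d_{t-1}+o(1)$. The lag of $R'$ vanishes. Its normalizing constant is $\langle h_*Y_t,R'\rangle_\pi/K+o(1)$, which is at least $1-\gamma-o(1)$ because $d_{t-1}^2\le K+o(1)$. Once normalized, $R'$ is a candidate. Optimality of $\xi_t$ and \eqref{angle} thus give
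\[
d_t\le\gamma d_{t-1}+o(1).
\]
If $d_t$ and $\Lambda_t$ both tend to zero, \eqref{angle} and the floor give $u_*^z\|h_t-h_*\|_\pi^2\le\|R_t-h_*Y_t\|_\pi^2\to0$. Since $d_t$ is bounded, iteration yields the following. For each $\eta>0$ there are $T$ and $\eta'>0$ such that, for large $t$,
\begin{equation}\label{window}
\Lambda_{t-T},\dots,\Lambda_t\le\eta'\quad\Longrightarrow\quad\|h_t-h_*\|_\pi\le\eta.
\end{equation}

\subsection{Control of the Lag}
Fix a small $\eta$, with $T,\eta'$ as above. For $r<1$ near $1$, put $H_t=\max_jr^j|a_{t,j}|$. Call $t$ \emph{fresh} if $j=0$ attains this maximum.

\emph{(a) Bounded $H_t$ gives small lag.} Consider times along which $H_t$ is bounded. On $|\beta|\le r^2$, the integrand of $\Lambda_t$ is at most $H_t\sum_jr^j(\|F_{t-j}-F_t\|+\|S_{t-j}-S_t\|)$, which tends to zero. So $\lambda\sum_ig_iF_i$ is bounded in $L^2(\nu)$ on this set, whose measure is bounded below. Its $\nu$-variance is at most $\bar v^x_{t+1}$. Hence its mean $P_t$, and then $\|R_t\|_\pi$, are eventually bounded by a constant that depends neither on $r$ nor on the bound for $H_t$. Cauchy--Schwarz on the remaining set gives
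\[
\limsup\Lambda_t\le C\,\nu(\lambda>0,\ |\beta|>r^2)^{1/2}.
\]
Fix $r$ so that the right side is less than $\eta'$.

\emph{(b) There are infinitely many fresh times.} Otherwise, for large $t$, $h_t$ is a multiple of $\tilde h_t=\sum_{i\le t}e_i\beta^{t-i}$, with fixed $e_i=O(r^i)$ not all zero. Let $r<r'<1$. On $|\beta|\le r'$ we have $\tilde h_t=O(r'^t)$. On $|\beta|>r'$, $\tilde h_t/\beta^t$ tends to the nonzero analytic function $\sum_ie_i\beta^{-i}$, so $\|\tilde h_t\|_\pi/r'^t\to\infty$ by Fatou's lemma. Hence
\[
\limsup\frac{|\int h_t\,d\pi|}{\|h_t\|_\pi}\le\pi(|\beta|>r')^{1/2}.
\]
As $r'\to1$, this contradicts $\int h_t\,d\pi=1$ and $\|h_t\|_\pi\le C$.

\emph{(c) $H_t$ is bounded over the times at most $T$ steps after a fresh time.} At these times the maximum is attained at some $j\le T$. If $H_t\to\infty$ along them, a subsequence of $h_t/H_t$ converges uniformly on $|\beta|\le r^2$ to a nonzero power series of radius at least $r$. This series vanishes $\pi$-almost everywhere on that set, since $\|h_t\|_\pi\le C$. That is impossible, because $\pi$ has no atoms.

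\smallskip
Finally, take $\eta$ small enough. By linear independence of $\beta h_*$ and $1$, the bound $\|h_t-h_*\|_\pi\le\eta$ implies $|\alpha_{t+1}|,|a_{t+1,0}|\le C_1$ for a constant $C_1\ge1$. If also $\|h_{t+1}-h_*\|_\pi\le\eta$, then $|\alpha_{t+1}|\le1$, because $\gamma<1$. Note that
\[
H_{t+1}=\max\{|a_{t+1,0}|,\ r|\alpha_{t+1}|H_t\}.
\]
Let $H\ge C_1$ be a bound in (c). By (a) and (b), choose a fresh time $t_0$ from which on \eqref{window} applies and $H_t\le C_1H$ implies $\Lambda_t\le\eta'$.

Suppose $H_s\le H$ for $t_0\le s\le t$, where $t\ge t_0+T$. This holds for $t=t_0+T$ by (c). Then \eqref{window} gives $\|h_t-h_*\|_\pi\le\eta$, so $H_{t+1}\le C_1H$. A second use of \eqref{window} gives $\|h_{t+1}-h_*\|_\pi\le\eta$, so in fact $H_{t+1}\le H$. By induction, $\|h_t-h_*\|_\pi\le\eta$ for all large $t$. Since $\eta$ can be arbitrarily small, the proposition follows. \hfill$\square$

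\end{document}
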